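\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\tX}{\widetilde{\mathcal X}}
\newcommand{\tY}{\widetilde{\mathcal Y}}
\newcommand{\cO}{\mathcal O}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Minimax Optimization with Shared Expectation Constraints:\\
Tight Oracle Complexity and a Critical Dimension}
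\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic primal-dual methods solve a convex-concave minimax problem with expectation constraints to accuracy $\eps$ with $\cO(\eps^{-2})$ calls to a first-order sampling oracle, and they never construct the feasible set. We ask whether the same calls can serve $k$ objectives that share the constraints. In dimension $d$, we show that the number of calls needed is, up to constant factors, $\eps^{-2}$ for $d\le2$, $\eps^{-2}\log^2k$ for $d=3$, and $\eps^{-2}k^{(d-3)/(d-1)}\log k$ for $d\ge4$, where $k\ge2$ is capped at $\eps^{-(d-1)/2}$. In particular, learning the feasible set is as cheap as optimizing over it if and only if $d\le 2$, and it takes $\Theta(\eps^{-(d+1)/2}\log(1/\eps))$ calls when $d\ge4$. The lower bounds hold for all adaptive randomized methods, already for robust problems with a scalar decision, one smooth constraint, and Gaussian noise. The matching algorithm allows any number of non-smooth constraints and needs only second moments.
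\end{abstract}

\section{Introduction}
In many data-driven decision problems the feasible region is described by expectations and can be examined only through noisy measurements. Yang, Li, and Lan \cite{YLL} studied convex-concave minimax problems of this kind,
\begin{equation}\label{prob:main}
\min_{x\in\cX}\max_{y\in\cY}\ F(x,y)\quad\text{s.t.}\quad H(x):=\EE_\xi[h(x,\xi)]\le0,\quad G(y):=\EE_\zeta[g(y,\zeta)]\le0 .
\end{equation}
Their starting point is that it is difficult to project onto the feasible sets $\tX=\{x\in\cX\mid H(x)\le0\}$ and $\tY=\{y\in\cY\mid G(y)\le0\}$. Their primal-dual methods avoid such projections. After $N$ calls to an oracle for noisy values and subgradients, the feasibility residuals and, for bounded feasible sets, the duality gap are $\cO(1/\sqrt N)$.

For one objective this rate is optimal. However, the oracle calls are steered by the objective, so a second objective requires a second run, although the feasible sets have not changed. It is natural to look for a stronger guarantee, in which one collection of $\cO(\eps^{-2})$ calls solves many problems to accuracy $\eps$. In its strongest form, such a guarantee would provide explicit approximations of $\tX$ and $\tY$, and would remove the difficulty of projecting altogether. In this paper we determine how far the guarantee can be strengthened in this direction.

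\subsection{Motivating Applications}
We describe two situations in which constraints are shared.

\noindent(A). \emph{Robust Pricing of a Catalogue.} In the pricing model of \cite[Section 1.1]{YLL}, past sales impose expectation constraints on a demand parameter, and a price is chosen against the worst parameter that satisfies them. The features of the product being priced enter only the objective. A seller with $k$ new products therefore faces $k$ robust problems with one uncertainty set and a scalar decision in each. Our lower bounds are proved for problems with these two properties.

\noindent(B). \emph{Projection-Based Methods.} One may first replace $\tX$ and $\tY$ by explicit sets and then run a standard projected method on whichever objective arrives. To be accurate for every Lipschitz objective, the replacements must be accurate in Hausdorff distance. This is the case $k=\infty$ of our question.

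\subsection{Related Work}
\begin{enumerate}
\item \textbf{Expectation-Constrained Optimization.} The complexity $\cO(\eps^{-2})$ is known for minimization \cite{LZ,BDL}, minimax problems \cite{YLL}, and variational inequalities \cite{BDK}. Recent lower bounds for gradient-free oracles appear in \cite{AGD}. These results concern one objective, and applying them separately to $k$ objectives costs at least order $k\eps^{-2}$ calls. Sample average approximation \cite{OT} does yield a reusable feasible set, but it requires access to entire sample functions, which the black-box oracle of \cite{YLL} does not give.

\item \textbf{Estimation of Convex Sets.} Projecting a net of an enclosing surface onto a convex body gives an $\eps$-approximation from $\cO(\eps^{-(d-1)/2})$ points \cite{Dudley,BI}, and we use this construction. With exact function values, $\eps^{-(d-1)/2}$ is also the query complexity of approximating a proper level set of a smooth convex function \cite{BCG}. Solving one stochastic program for each net point costs about $\eps^{-(d+3)/2}$ calls. The same exponent is optimal for recovery in $L_2$ from noisy values of the support function \cite{GKM,Gun}; see \cite{Brunel} for other models. We show that under a stochastic first-order oracle the correct exponent is $(d+1)/2$.

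\item \textbf{Estimation from Derivatives and Differences.} Derivative data improve nonparametric regression \cite{HY,DC}. In particular, Dai and Chien \cite{DC} find squared $L_2$ errors of order $1/N$ in one variable and $(\log N)/N$ in two, for smooth functions and non-adaptive designs. The error of estimation from differences on a graph is governed by effective resistance \cite{BH}, which we bound by the method of random paths \cite{LP}. Our argument for $d=3$ is modelled on the tree structure behind the maximum of the planar Gaussian free field \cite{BDG}. In our problem the surface on which one should measure is unknown and possibly non-smooth, and the lower bound must hold for every adaptive choice of measurements.
\end{enumerate}

\subsection{Contributions and Outline}
Our results are as follows.
\begin{enumerate}
\item[(i)] We prove lower bounds for $k$ objectives with shared expectation constraints. They rule out a common budget of $\cO(\eps^{-2})$ calls in every dimension $d\ge3$. The exponent of $k$ tends to one as $d$ grows, so no bound $\cO(k^\beta\eps^{-2})$ with $\beta<1$ holds in all dimensions.
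\item[(ii)] We give an algorithm that matches these bounds for all $k$ and $d$, including the logarithmic factors. Its complexity does not depend on the number of constraints.
\item[(iii)] We deduce the optimal Hausdorff accuracy with which the feasible set can be learned from $N$ calls. It is $N^{-1/2}$ for $d\le2$, $N^{-1/2}\log N$ for $d=3$, and $((\log N)/N)^{2/(d+1)}$ for $d\ge4$.
\end{enumerate}
To our knowledge, neither the dependence on $k$ nor the rates in (iii) have been determined before.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $z_+$ for the positive part of a vector, and $n=d-1$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and on the constant $\kappa$ of Assumption~\ref{as:eb}.

\textbf{Paper Organization:} Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:lower} establishes the lower bounds, and Section~\ref{sec:upper} presents the algorithm. The proofs are in the Appendix.

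\section{Problem Formulation and Sampling Oracle}\label{sec:model}
Let $\cX$ and $\cY$ be known compact convex subsets of the unit ball of $\RR^d$. An \emph{objective} is a convex-concave function on $\cX\times\cY$ that is $1$-Lipschitz in each argument. Objectives are given explicitly, so that we count only the information acquired about the constraints.

\textbf{Evaluation metrics:} We use the duality gap and the feasibility residuals of \cite{YLL}. A pair $(\hat x,\hat y)\in\cX\times\cY$ is an \emph{$\eps$-solution} for $F$ if
\[
\max_{y\in\tY}F(\hat x,y)-\min_{x\in\tX}F(x,\hat y)\le\eps,\qquad\|H(\hat x)_+\|\le\eps,\qquad\|G(\hat y)_+\|\le\eps .
\]

A call to the sampling oracle $(\SO)$ at $x\in\cX$ returns a random vector $h\in\RR^{m_1}$ and a random matrix $J\in\RR^{d\times m_1}$, using fresh randomness. Calls at $y\in\cY$ are analogous. Our first assumption is that of \cite{YLL}, with its constants normalized.
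\begin{assumption}\label{as:oracle}
The map $H:\cX\to\RR^{m_1}$ is $1$-Lipschitz and has convex components. At every $x\in\cX$, we have $\EE h=H(x)$, $\EE\|h-H(x)\|^2\le1$ and $\EE\|J\|^2\le1$, and the $i$-th column of $\EE J$ is a subgradient of $H_i$ at $x$. The same holds for $G:\cY\to\RR^{m_2}$.
\end{assumption}
The analysis in \cite{YLL} also assumes that Lagrange multipliers exist. We need this uniformly over objectives.
\begin{assumption}\label{as:eb}
The set $\tX$ is nonempty, and $\dist(x,\tX)\le\kappa\|H(x)_+\|$ on $\cX$ for a known $\kappa\ge4$. The same holds for $\tY$ and $G$.
\end{assumption}
By exact penalization, this says that every $1$-Lipschitz convex function minimized over $\tX$ has a multiplier of norm at most $\kappa$. It holds whenever $\kappa\ge2/\rho$ and some point satisfies all constraints with slack $\rho$.

Let $N_d(\eps,k)$ be the least $N$ for which there is an adaptive randomized method with the following property. On every instance satisfying the two assumptions, and for any $k$ objectives given in advance, it makes at most $N$ calls, and with probability at least $2/3$ it returns $\eps$-solutions for all $k$ objectives. For $k=\infty$, the method must return a rule that, with probability at least $2/3$, assigns an $\eps$-solution to every objective. Define
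\[
k_\eps=\min\{k,\eps^{-(d-1)/2}\},\qquad
\Phi_d(k)=\begin{cases}1,&d\le2,\\ \log^2(2k),&d=3,\\ k^{(d-3)/(d-1)}\log(2k),&d\ge4.\end{cases}
\]
\begin{theorem}\label{thm:main}
For all $0<\eps\le c$ and $k\in\{1,2,\dots\}\cup\{\infty\}$,
\[
c\,\eps^{-2}\Phi_d(k_\eps)\le N_d(\eps,k)\le C\,\eps^{-2}\Phi_d(k_\eps).
\]
\end{theorem}
The exponent has a simple origin. The $k$ objectives can probe the boundary of a feasible set at points about $r=k^{-1/(d-1)}$ apart. One subgradient estimates the change of the constraint between neighboring points with variance $r^2$, so about $kr^2\eps^{-2}$ calls determine these changes. They must then be added up along a grid of dimension $d-1$, and planar grids are critical for the accumulation of errors.

\begin{remark}
Theorem~\ref{thm:main} concerns oracle calls in fixed dimension. We do not optimize the dependence of the constants on $d$, or the arithmetic cost. The lower bound does not apply to methods that can store a sample $\xi$ and evaluate $h(\cdot,\xi)$ everywhere free of charge.
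\end{remark}

\section{Lower Complexity Bounds}\label{sec:lower}
We consider robust problems in which $\cX=[0,1]$ carries no expectation constraint, and we require only the decision $\hat x$. Call it \emph{$\eps$-optimal} if $P(\hat x)\le\min P+\eps$, where $P(x)=\max_{y\in\tY}F(x,y)$.

\subsection{Hard Instances}
Let $U\subset\RR^n$ be the ball of radius $1/2$ about the origin, let $\cY=U\times[-1/2,1/2]$, and write $y=(u,t)$. Call a smooth function $\varphi$ \emph{admissible} if $|\varphi|\le1/8$, $\|\nabla\varphi\|\le1/2$ and $\|\nabla^2\varphi\|\le1$ on $U$. The single constraint is
\begin{equation}\label{eq:hardG}
G(u,t)=\tfrac14\big(t+\|u\|^2-\varphi(u)\big).
\end{equation}
The $\SO$ adds independent $\mathcal N(0,1/(16d))$ noise to $G$ and to each coordinate of $\nabla G$. For $v\in U$ and an integer $i$ with $|i|\eps\le1$, we use the objective
\begin{equation}\label{eq:hardF}
F_{v,i}(x,y)=\tfrac13\Big(x\big(t+\|v\|^2-i\eps\big)-2\|u-v\|\Big).
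\end{equation}
\begin{lemma}\label{lem:instance}
If $\varphi$ is admissible, then Assumptions~\ref{as:oracle} and~\ref{as:eb} hold with $\kappa=4$, and the robust objective of $F_{v,i}$ is $P(x)=x(\varphi(v)-i\eps)/3$. If $|\varphi(v)|\le R\eps\le1$ for an integer $R\ge1$, then $\eps$-optimal decisions for $F_{v,-R},\dots,F_{v,R}$ determine $\varphi(v)$ to within $7\eps$.
\end{lemma}

We take $\varphi=\varphi_\theta=\sum_\alpha\theta_\alpha\psi_\alpha$ for a finite family of smooth functions $\psi_\alpha$, with Gaussian coefficients. The posterior covariance then depends only on the query points. This allows us to choose a poorly measured subfamily \emph{after} seeing the queries. Below, the $g_\alpha$ are independent standard normal variables.
\begin{lemma}\label{lem:gauss}
Let $V\subset U$ be finite, let $\tau>0$, and let $R\ge1$ be an integer with $R\eps\le1$. Suppose that:
\begin{enumerate}
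\item[(a)] For $\theta\sim\mathcal N(0,\tau^2I)$, with probability at least $0.9$, $\varphi_\theta$ is admissible and $|\varphi_\theta|\le R\eps$ on $V$.
\item[(b)] For all $u_1,\dots,u_N\in U$ there are an index set $T$ and numbers $q_\alpha>0$ such that
\begin{equation}\label{eq:precision}
\frac{\|\theta\|^2}{\tau^2}+d\sum_{l=1}^N\big(\varphi_\theta(u_l)^2+\|\nabla\varphi_\theta(u_l)\|^2\big)\le\sum_{\alpha\in T}q_\alpha\theta_\alpha^2
\end{equation}
for all $\theta$ supported on $T$, and
\[
\mathcal W(T,q):=\EE\max_{v\in V}\Big|\sum_{\alpha\in T}g_\alpha q_\alpha^{-1/2}\psi_\alpha(v)\Big|>28\eps .
\]
\end{enumerate}
Then no method with $N$ calls returns $\eps$-optimal decisions for all $F_{v,i}$, $v\in V$, $|i|\le R$, with probability at least $2/3$ on every admissible instance.
\end{lemma}

\subsection{Lower Bounds at and above the Critical Dimension}
Fix a smooth $\psi:\RR^n\to[0,1]$ that equals $1$ on $[-1/2,1/2]^n$ and has compact support in $(-1,1)^n$. For $d\ge4$, disjoint copies of $\psi$ at a single scale give the optimal bound. For $d=3$ they give only one factor of $\log k$, and many scales must be combined. We use nested copies, each placed where the previous one is constant. A method that knew their positions could concentrate its queries on their slopes. We therefore put all their translates in the prior and select one translate afterwards.
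\begin{lemma}\label{lem:tree}
Let $d=3$, $L\ge1$, $r_j=4^{-j}/8$ and $V=r_L\mathbb Z^2\cap[-1/4,1/4]^2$. Consider the family $\psi_{j,v}(u)=\psi((u-v)/r_j)$, where $1\le j\le L$ and $v\in V$. If $N\le\tau^{-2}$, then for all $u_1,\dots,u_N$ there are $T$ and $q$ that satisfy \eqref{eq:precision} and $\mathcal W(T,q)\ge cL\tau$.
\end{lemma}
\begin{theorem}\label{thm:lower}
For every $\eps\le c$ and every $k$ there is a finite list of at most $k$ objectives \eqref{eq:hardF} with the following property. Any method that returns $\eps$-optimal decisions for the whole list with probability at least $2/3$, on every admissible instance, needs at least $c\,\eps^{-2}\Phi_d(k_\eps)$ calls.
\end{theorem}
The proofs are given in Appendix~\ref{app:lower}. On these instances, an $\eps$-solution has $\dist(\hat y,\tY)\le4\eps$, and so $P(\hat x)\le\min_xF(x,\hat y)+\eps\le\min P+5\eps$. Thus Theorem~\ref{thm:lower}, applied with $5\eps$, gives the lower bound in Theorem~\ref{thm:main}. By Markov's inequality, it also applies to methods that bound the expectation of the largest of the $k$ decision errors.

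\section{A Multiscale Primal-Dual Algorithm}\label{sec:upper}
We may assume $d\ge2$, since $\RR$ embeds in $\RR^2$. The two players are treated separately, so we describe the construction for $K=\tX$. Let $\pi$ be the projection onto $K$. Call $x\in\cX$ an \emph{$\eta$-projection} of $s\in\RR^d$ if
\[
\|x-s\|+2\dist(x,K)\le\dist(s,K)+\eta .
\]
Write $\Lambda(M)=\Phi_d(M^n)$. It has order $1$, $\log^2(2M)$ and $M^{n-2}\log(2M)$ for $n=1$, $n=2$ and $n\ge3$, respectively. Throughout, $\delta\in(0,1/2]$. The proofs for this section are in Appendix~\ref{app:upper}.

\subsection{Local Projections and Estimation on a Grid}
A projection is cheap if it lies near an \emph{anchor}, that is, a point at which $H$ is already known accurately. The following result uses the dual-first iteration of \cite{YLL} in a small ball.
\begin{lemma}\label{lem:local}
Let $C_1=(14d+18)\kappa$. Suppose we are given $s\in\RR^d$, $a\in\cX$, $r,\eta>0$ and a vector $\hat h$ such that $\|\pi(s)-a\|\le r$ and $\|\hat h-H(a)\|\le\eta$. Then $C\lceil r/\eta\rceil^2\log(2/\delta)$ calls give a $C_1\eta$-projection of $s$ with probability at least $1-\delta$.
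\end{lemma}
The values of $H$ at the anchors are estimated jointly.
\begin{lemma}\label{lem:grid}
Let points $a_s\in\cX$, $s\in\{0,\dots,M\}^n$, satisfy $\|a_s-a_{s'}\|\le12\sqrt d/M$ for all neighbors $s,s'$ in the grid, and let $0<\eta\le1/M$. Then $C\Lambda(M)/(\delta\eta^2)$ calls give vectors $\hat h_s$ such that $\max_s\|\hat h_s-H(a_s)\|\le\eta$ with probability at least $1-\delta$.
\end{lemma}
Let $S$ be the boundary of $[-2,2]^d$, and let $S_M$ be the union of the grids of spacing $4/M$ on its $2d$ facets. Every point of $S$ is within $2\sqrt d/M$ of $S_M$. The next lemma is an inexact form of the construction in \cite{Dudley,BI}.
\begin{lemma}\label{lem:geom}
(a) If $x$ is an $\eta$-projection of $s\in[-2,2]^d$, then
\[
\dist(x,K)\le\eta,\qquad\big|\|x-s\|-\dist(s,K)\big|\le\eta,\qquad\|x-\pi(s)\|\le4\sqrt{d\eta}.
\]
(b) If $x_s$ is an $M^{-2}$-projection of $s$ for every $s\in S_M$, then $\conv\{x_s\}$ is within Hausdorff distance $9d/M^2$ of $K$.
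\end{lemma}

\subsection{Complexity for All Objectives}
In Algorithm~\ref{alg:1}, the projections found at one scale are the anchors for the next.
\begin{algorithm}[ht]\small
\caption{Multiscale Construction of the Feasible Set}\label{alg:1}
\begin{algorithmic}
\STATE{\bfseries Input:} $M=2^I$. Put $M_i=2^i$, $\eta_i=M_i^{-2}/C_1$ and $\delta_i=2^{i-I}/(400d+200)$.
\STATE Pick $a\in\cX$ and average $\lceil\eta_0^{-2}\delta_0^{-1}\rceil$ sampled values at $a$.
\STATE For each $s\in S_1$, compute $x^0_s$ by Lemma~\ref{lem:local} with anchor $a$ and $(r,\eta,\delta)=(2,\eta_0,\delta_0/|S_1|)$.
\FOR{$i=1,\dots,I$}
\STATE On each facet, estimate $H$ at the points $x_s^{i-1}$ by Lemma~\ref{lem:grid} with $(\eta,\delta)=(\eta_i,\delta_i)$.
\STATE For each $s\in S_{M_i}$, take a nearest $s'\in S_{M_{i-1}}$. Compute $x_s^i$ by Lemma~\ref{lem:local} with anchor $x_{s'}^{i-1}$ and $(r,\eta,\delta)=(6\sqrt d/M_{i-1},\eta_i,\delta_i/|S_{M_i}|)$.
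\ENDFOR
\STATE{\bfseries Output:} the points $x_s=x_s^I$, $s\in S_M$, and the polytope $\widehat K=\conv\{x_s\}$.
\end{algorithmic}
\end{algorithm}
\begin{proposition}\label{prop:poly}
Algorithm~\ref{alg:1} makes at most $CM^4\Lambda(M)$ calls. With probability at least $0.99$, $x_s$ is an $M^{-2}$-projection of $s$ for every $s\in S_M$.
\end{proposition}
Take the least power of two $M$ with $9d/M^2\le\eps/2$, and run the algorithm for both players. With probability at least $0.98$, both polytopes are within Hausdorff distance $\eps/2$ of the feasible sets. By Lipschitz continuity, every saddle point of any objective over the two polytopes is then an $\eps$-solution. Hence
\begin{equation}\label{eq:all}
N_d(\eps,k)\le N_d(\eps,\infty)\le C\eps^{-2}\Phi_d(\eps^{-(d-1)/2}).
\end{equation}
Conversely, a set within Hausdorff distance $\eps$ of $\tY$ gives $2\eps$-optimal decisions for all objectives \eqref{eq:hardF}, since they are $1$-Lipschitz in $y$ on all of $\RR^d$. Theorem~\ref{thm:lower} now yields the following.
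\begin{corollary}
The number of calls needed to estimate the feasible set within Hausdorff distance $\eps$, with probability at least $2/3$, is $\Theta(\eps^{-2})$ for $d\le2$, $\Theta(\eps^{-2}\log^2(1/\eps))$ for $d=3$, and $\Theta(\eps^{-(d+1)/2}\log(1/\eps))$ for $d\ge4$.
\end{corollary}

\subsection{Complexity for Finitely Many Objectives}
For $k<\eps^{-(d-1)/2}$, we stop Algorithm~\ref{alg:1} at about $k$ anchors, but estimate $H$ at these anchors to accuracy of order $\eps$. Distances to $K$ can then be computed at a reduced cost.
\begin{lemma}\label{lem:dist}
Let $M$ be a power of two and $0<\bar\eta\le M^{-2}$. There is a preprocessing step that makes at most $C\Lambda(M)/\bar\eta^2$ calls and succeeds with probability at least $0.98$. After a success, for any $z\in\cX$, $\eta\ge\bar\eta$ and $\delta$, at most $C(M\eta)^{-2}\log(2/\delta)$ further calls give $\dist(z,K)$ to within $\eta$ with probability at least $1-\delta$.
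\end{lemma}
A cutting-plane method that requested all its values at accuracy $\eps$ would lose a factor $\log(1/\eps)$. We avoid this by tightening the accuracy as the sublevel sets shrink, in the spirit of zeroth-order methods \cite{NY,AFHKR}.
\begin{lemma}\label{lem:levels}
Let $f$ be continuous and convex on a known compact convex set $W\subset\RR^d$, with $\max f-\min f\le8$. Put $\omega_j=2^{3-j}$ and let $I\ge1$. One can find an $\omega_I$-minimizer of $f$, and $\min f$ to within $\omega_I$, using at most $C$ evaluations of $f$ with error at most $\omega_{j+4}$ for each $j=0,\dots,I-1$.
\end{lemma}
We apply this lemma in nested form to an exact penalty reformulation of \eqref{prob:main}. This gives the following result, which completes the proof of Theorem~\ref{thm:main}.
\begin{theorem}\label{thm:upper}
If $\eps\le1$ and $k\le\eps^{-(d-1)/2}$, then $N_d(\eps,k)\le C\eps^{-2}\Phi_d(k)$.
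\end{theorem}

\section{Conclusion}
We have determined the oracle complexity of $k$ minimax problems with shared expectation constraints in every fixed dimension. The $\cO(1/\sqrt N)$ guarantee extends to all objectives at once in dimensions one and two, loses exactly a factor $\log N$ in dimension three, and loses a power of $N$ in higher dimensions. From dimension three on, methods that avoid projections are therefore provably cheaper than methods that first learn the feasible set. The sharp dependence of the constants on $d$ remains open.

\appendix
\section*{Appendix}
\section{Proof of Results in Section \ref{sec:lower}}\label{app:lower}
\subsection{Proof of Lemma \ref{lem:instance}}
\begin{proof}
The function $G$ is convex because $\|\nabla^2\varphi\|\le1$, and $\|\nabla G\|^2\le(1+9/4)/16=13/64$. The gradient noise has second moment $1/16$, so Assumption~\ref{as:oracle} holds. Put $b(u)=\varphi(u)-\|u\|^2\in[-3/8,1/8]$. Then $\tY=\{(u,t)\in\cY\mid t\le b(u)\}$, and $\dist((u,t),\tY)\le(t-b(u))_+=4G(u,t)_+$.

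The function $F_{v,i}$ is linear in $x$, concave in $y$, and $1$-Lipschitz in each. Since $0\le x\le1$ and $b$ is $3/2$-Lipschitz, its maximum over $\tY$ is attained at $(v,b(v))$. This gives the formula for $P$.

Let $\hat x_i$ be $\eps$-optimal for $F_{v,i}$. If $\hat x_i<1/2$, then $\varphi(v)\ge(i-6)\eps$. If $\hat x_i\ge1/2$, then $\varphi(v)\le(i+6)\eps$. Let $i^*$ be the largest $i$ with $\hat x_i<1/2$, or $-R$ if there is none. These implications and $|\varphi(v)|\le R\eps$ give $(i^*-6)\eps\le\varphi(v)\le(i^*+7)\eps$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gauss}}
We use two standard facts about a centered Gaussian vector $Z$. First, $\Pr(\|Z-z\|_\infty\le r)\le\Pr(\|Z\|_\infty\le r)$ for every fixed $z$ and $r$ \cite{Anderson}. Second, $\EE\|Z\|_\infty$ is at most four times the median of $\|Z\|_\infty$, a consequence of Gaussian concentration \cite[Section 3.1]{LT}.
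\begin{proof}
Suppose that such a method exists. We may assume that it is defined on all transcripts and always makes exactly $N$ calls. Run it with $\theta\sim\mathcal N(0,\tau^2I)$. By (a) and Lemma~\ref{lem:instance}, it estimates $(\varphi_\theta(v))_{v\in V}$ to within $7\eps$ in the maximum norm with probability at least $0.9\cdot2/3=0.6$.

A call at $(u,t)$ is equivalent to observing $\varphi_\theta(u)$ and $\nabla\varphi_\theta(u)$ with independent $\mathcal N(0,1/d)$ errors. The rule that selects the queries does not involve $\theta$. Hence, given the transcript and the internal randomness, $\theta$ is Gaussian with covariance $Q^{-1}$, where $\theta^\top Q\theta$ is the left side of \eqref{eq:precision} at the realized queries.

Fix the transcript, and take $T$ and $q$ from (b). For every vector $z$, restricting the maximum below to $\theta$ supported on $T$ gives
\[
z^\top Q^{-1}z=\max_\theta\{2z^\top\theta-\theta^\top Q\theta\}\ge\sum_{\alpha\in T}z_\alpha^2/q_\alpha .
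\]
So the centered posterior is distributed as $(g_\alpha q_\alpha^{-1/2}\mathbf 1_{\alpha\in T})_\alpha$ plus an independent centered Gaussian vector. Let $Z$ be the centered posterior of $(\varphi_\theta(v))_{v\in V}$. Jensen's inequality gives $\EE\|Z\|_\infty\ge\mathcal W(T,q)>28\eps$, and so the median of $\|Z\|_\infty$ exceeds $7\eps$. By Anderson's inequality, the conditional probability that the estimate is within $7\eps$ is at most $1/2$. This holds for every transcript, which is a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tree}}
\begin{proof}
Let $w$ be uniform on the $16^L$ points of $r_L\mathbb Z^2\cap[0,1/8)^2$. The nodes of a binary tree are the words $\alpha=(\sigma_1,\dots,\sigma_j)\in\{\pm1\}^j$, with level $|\alpha|=j\in\{1,\dots,L\}$. Give $\alpha$ the center and the function
\[
v_\alpha=w+\Big(\sum_{i\le j}\sigma_ir_i,\ 0\Big)\in V,\qquad\psi_\alpha=\psi_{j,v_\alpha}.
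\]
Let $T$ be the resulting subfamily. The function $\psi_\alpha$ is supported in the open square $v_\alpha+(-r_j,r_j)^2$. The squares of two siblings are disjoint. Since $2r_{j+1}=r_j/2$, the function $\psi_\alpha$ equals $1$ on the squares of its children, and hence on those of all its descendants.

Consequently, at any point $u$, at most one node has $\nabla\psi_\alpha(u)\ne0$, and at most one node per level has $\psi_\alpha(u)\ne0$. For $\theta$ supported on $T$, this and the Cauchy--Schwarz inequality give
\[
\|\nabla\varphi_\theta(u)\|^2=\sum_\alpha\theta_\alpha^2\|\nabla\psi_\alpha(u)\|^2,\qquad\varphi_\theta(u)^2\le\sum_\alpha2^{|\alpha|}\theta_\alpha^2\psi_\alpha(u)^2 .
\]
Thus \eqref{eq:precision} holds with
\[
q_\alpha=\tau^{-2}+3\sum_{l=1}^N\big(2^{|\alpha|}\psi_\alpha(u_l)^2+\|\nabla\psi_\alpha(u_l)\|^2\big).
\]
Fix a word $\alpha$ of level $j$ and a point $u_l$. The square of $\alpha$ contains $u_l$ for at most $(2r_j/r_L)^2$ values of $w$, that is, with probability at most $4\cdot16^{-j}$. Since $\|\nabla\psi_\alpha\|^2\le C16^j$, we get $\EE_wq_\alpha\le\tau^{-2}+CN\le C\tau^{-2}$. By Jensen's inequality, $\EE_wq_\alpha^{-1/2}\ge c\tau$.

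Index the $g_\alpha$ by words, and take them independent of $w$. Starting from the empty word, always move to the child with the larger $g_\alpha$. The resulting path $\mathcal P$ is independent of $w$. For independent standard normals $g,g'$ we have $\EE[g\mathbf 1_{g>g'}]=1/(2\sqrt\pi)$, and so $\EE[g_\alpha\mathbf 1_{\alpha\in\mathcal P}]=2^{-|\alpha|}/\sqrt\pi$. At the center of the last node of $\mathcal P$, the function $\psi_\alpha$ equals $\mathbf 1_{\alpha\in\mathcal P}$. Evaluating the sum that defines $\mathcal W$ at this center, we obtain
\[
\EE_w\mathcal W(T,q)\ge\sum_\alpha\EE[g_\alpha\mathbf 1_{\alpha\in\mathcal P}]\,\EE_wq_\alpha^{-1/2}\ge cL\tau .
\]
Some value of $w$ attains this bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
\emph{One objective.} The constants $\varphi\equiv\pm7\eps$ are admissible for $\eps\le1/56$, and an $\eps$-optimal decision for $F_{0,0}$ distinguishes them. The Kullback--Leibler divergence between the two transcripts is at most $98d\eps^2N$. Pinsker's inequality gives $N\ge c\eps^{-2}$. This proves the theorem when $d\le2$, and also when $k_\eps$ is bounded by a constant. From now on we assume that $k_\eps$ exceeds a large constant.

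\emph{The case $d=3$.} Use the family of Lemma~\ref{lem:tree} with $\tau=A\eps/L$, where $A$ is a constant so large that $\mathcal W(T,q)>28\eps$. Then condition (b) of Lemma~\ref{lem:gauss} holds whenever $N\le L^2/(A\eps)^2$.

We have $|V|\le25\cdot16^L$, and the family has $L|V|$ members. By Markov's inequality, with probability at least $0.9$,
\[
\sum_\alpha|\theta_\alpha|\le10L|V|\tau\le R\eps,\qquad\text{where }R=\lceil250A\cdot16^L\rceil .
\]
On this event $|\varphi_\theta|\le R\eps$, and the first two derivatives of $\varphi_\theta$ are at most $Cr_L^{-2}R\eps\le C256^L\eps$. The number of objectives is $(2R+1)|V|\le C256^L$. Take the largest $L$ with $256^L\le c\min\{k,1/\eps\}$, for a sufficiently small $c$. Then $R\eps\le1$, condition (a) holds, and there are at most $k$ objectives. Hence $N>L^2/(A\eps)^2\ge c\eps^{-2}\log^2(2k_\eps)$.

\emph{The case $d\ge4$.} For $M\ge2$, put $r=1/(4\sqrt nM)$ and $V=2r\{0,\dots,M-1\}^n\subset U$. The functions $\psi_v(u)=\psi((u-v)/r)$, $v\in V$, have disjoint supports. Let $\tau=A\eps/\sqrt{\log M}$. The left side of \eqref{eq:precision} is a diagonal form $\sum_vq_v\theta_v^2$. Each query meets at most one support, so
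\[
\sum_v(q_v-\tau^{-2})\le C'NM^2
\]
for a constant $C'$. If $N\le M^{n-2}/(2C'\tau^2)$, then $T=\{v\mid q_v\le2\tau^{-2}\}$ contains at least half of $V$. In that case
\[
\mathcal W(T,q)\ge\frac{\tau}{\sqrt2}\,\EE\max_{v\in T}|g_v|\ge c\tau\sqrt{\log M}>28\eps
\]
for a large constant $A$, and (b) holds.

With probability at least $0.9$ we have $\max_v|\theta_v|\le C\tau\sqrt{\log M}\le R\eps$, where now $R$ is a constant. On this event $|\varphi_\theta|\le R\eps$, and the first two derivatives of $\varphi_\theta$ are at most $CM^2\eps$. Take $M=\lfloor c\min\{k^{1/n},\eps^{-1/2}\}\rfloor$ for a sufficiently small $c$. Then $R\eps\le1$, condition (a) holds, and there are $(2R+1)M^n\le k$ objectives. Hence $N\ge c\eps^{-2}M^{n-2}\log M\ge c\eps^{-2}\Phi_d(k_\eps)$.
\end{proof}

\section{Proof of Results in Section \ref{sec:upper}}\label{app:upper}
We first record an estimator of differences, based on a device familiar from non-smooth optimization \cite{ZLJSJ}. For $a,x\in\cX$, call the $\SO$ at a uniformly random point of the segment $[a,x]$, and put $D(a,x)=J^\top(x-a)$. Each function $\lambda\mapsto H_i(a+\lambda(x-a))$ is convex and Lipschitz. For almost every $\lambda$, its derivative equals the inner product of $x-a$ with any subgradient of $H_i$ at that point. Therefore
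\begin{equation}\label{eq:diff}
\EE D(a,x)=H(x)-H(a),\qquad\EE\|D(a,x)\|^2\le\|x-a\|^2 .
\end{equation}
Every procedure below is stopped, with an arbitrary output, if it would exceed its stated number of calls or cannot continue. This can happen only after one of the failure events that we count.

\subsection{Proof of Lemma \ref{lem:local}}
\begin{proof}
Let $W=\{x\in\cX\mid\|x-a\|\le r\}$, $\Gamma=\{\gamma\in\RR_+^{m_1}\mid\|\gamma\|\le2\kappa\}$ and $\widehat H(x)=\hat h+H(x)-H(a)$. Define the convex function
\[
\Psi(x)=\|x-s\|+2\kappa\|\widehat H(x)_+\|=\max_{\gamma\in\Gamma}\big\{\|x-s\|+\gamma^\top\widehat H(x)\big\}.
\]
Since $\|\widehat H-H\|\le\eta$ and $\pi(s)\in W$, Assumption~\ref{as:eb} gives
\begin{equation}\label{eq:pen}
\min_W\Psi\le\dist(s,K)+2\kappa\eta,\qquad\Psi(x)\ge\|x-s\|+2\dist(x,K)-2\kappa\eta .
\end{equation}
Let $T=\lceil r/\eta\rceil^2$, $\beta=r\sqrt T/(2\kappa)$ and $\mu=(1+2\kappa)\sqrt T/r$. Starting from $x_1=a$ and $\gamma_1=0$, iterate
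\[
\gamma_{t+1}=\Pi_\Gamma\big(\gamma_t+(\hat h+D(a,x_t))/\beta\big),\qquad x_{t+1}=\Pi_W\big(x_t-(p_t+J_t\gamma_{t+1})/\mu\big).
\]
Here $\Pi$ denotes projection, $p_t$ is a subgradient of $\|\cdot-s\|$ at $x_t$, and $J_t$ comes from a fresh call at $x_t$.

By \eqref{eq:diff}, the error $e_t=\widehat H(x_t)-\hat h-D(a,x_t)$ has conditional mean zero and second moment at most $r^2$. The optimality condition for $\gamma_{t+1}$ and Young's inequality give, for all $\gamma\in\Gamma$,
\[
(\gamma-\gamma_{t+1})^\top\widehat H(x_t)\le\frac\beta2\big(\|\gamma_t-\gamma\|^2-\|\gamma_{t+1}-\gamma\|^2\big)+e_t^\top(\gamma-\gamma_t)+\frac{\|e_t\|^2}{2\beta}.
\]
Summing over $t$, and using $\EE e_t^\top\gamma_t=0$ and $\EE\|\sum_te_t\|\le r\sqrt T$, we get
\[
\EE\max_{\gamma\in\Gamma}\sum_{t=1}^T(\gamma-\gamma_{t+1})^\top\widehat H(x_t)\le2\beta\kappa^2+2\kappa r\sqrt T+\frac{Tr^2}{2\beta}=4\kappa r\sqrt T .
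\]
The primal update is a projected stochastic subgradient step for $\ell_t(x)=\|x-s\|+\gamma_{t+1}^\top\widehat H(x)$, with second moment at most $(1+2\kappa)^2$. For a minimizer $x^*$ of $\Psi$ on $W$, the usual telescoping of $\|x_t-x^*\|^2$ gives $\EE\sum_t(\ell_t(x_t)-\ell_t(x^*))\le(1+2\kappa)r\sqrt T$. We add the two bounds, and use $\ell_t(x^*)\le\Psi(x^*)$ and convexity. The average $\bar x$ of $x_1,\dots,x_T$ then satisfies $\EE\Psi(\bar x)-\min_W\Psi\le7\kappa\eta$.

By Markov's inequality, with probability at least $1-1/(2d+2)$, the point $\bar x$ lies in the closed convex set
\[
A=\{x\in W\mid\Psi(x)\le\textstyle\min_W\Psi+14(d+1)\kappa\eta\}.
\]
Make $B=\lceil2(d+1)^2\log(1/\delta)\rceil$ independent runs. By Hoeffding's inequality, with probability at least $1-\delta$, fewer than $B/(d+1)$ outputs lie outside $A$. Return a centerpoint of the outputs, that is, a point such that every closed halfspace containing it contains at least $B/(d+1)$ of them. Such a point exists \cite{Rado}. On the event above it lies in $A$, since otherwise one of these halfspaces would be disjoint from $A$. By \eqref{eq:pen}, every point of $A$ is a $C_1\eta$-projection of $s$.
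\end{proof}

\subsection{Proof of Lemma \ref{lem:grid}}
\begin{proof}
\emph{The case $n=1$.} Average $BM$ sampled values at $a_0$, and average $B$ copies of $D(a_{s-1},a_s)$ for each $s$. Let $\hat h_s$ be the partial sums of these averages. By \eqref{eq:diff}, the errors $\hat h_s-H(a_s)$ form a martingale in $s$ whose final second moment is at most $C/(BM)$. Doob's inequality gives the claim with $B=\lceil C/(M\delta\eta^2)\rceil$. Since $\eta\le1/M$, the number of calls is $2BM\le C/(\delta\eta^2)$.

\emph{The case $n\ge2$.} A \emph{round} consists of one sampled value at each $a_u$ and one difference estimator for each edge of the grid. It takes at most $CM^n$ calls. Fix a vertex $s$. For every vertex $u$, choose a simple grid path from $u$ to $s$ whose vertices are within $\ell_\infty$-distance $1$ of the segment $[u,s]$. Rounding the coordinates of the segment, and changing them one at a time, gives such a path. Add the sampled value at $a_u$ to the signed differences along the path. By \eqref{eq:diff}, the result has mean $H(a_s)$. Let $Z_s$ be the average of these results over all $u$. If $p_e$ is the fraction of the paths that use the edge $e$, then independence gives
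\[
\EE\|Z_s-H(a_s)\|^2\le M^{-n}+CM^{-2}\sum_ep_e^2 .
\]
Suppose that the path from $u$ visits a vertex $z$ with $\|z-s\|_\infty=r\ge2$. Then $\|z-s-\lambda(u-s)\|_\infty\le1$ for some $\lambda\ge(r-1)/M$. So $u$ lies within $\ell_\infty$-distance $M/(r-1)$ of the line through $s$ and $z$. At most $CM(M/r)^{n-1}$ vertices do so. Thus $p_e\le Cr^{1-n}$ when the farther endpoint of $e$ is at distance $r$ from $s$; for $r=1$ this is trivial. There are at most $Cr^{n-1}$ such edges, and hence
\[
\EE\|Z_s-H(a_s)\|^2\le\frac{CE}{M^2},\qquad E:=\sum_{r=1}^Mr^{1-n}\le\begin{cases}C\log(2M),&n=2,\\ C,&n\ge3.\end{cases}
\]
Average $Z_s$ over a block of $\lceil CE/(M\eta)^2\rceil$ rounds, so that its root mean square error is at most $\eta/6$. Take $B=\lceil8\log((M+1)^n/\delta)\rceil$ independent blocks, shared by all $s$. By the Chebyshev and Hoeffding inequalities, with probability at least $1-\delta$, for every $s$ more than half of the block averages are within $\eta/3$ of $H(a_s)$.

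Following \cite{NY}, let $\hat h_s$ be a block average that is within $2\eta/3$ of more than half of the block averages. On the event above one exists, and it is within $\eta$ of $H(a_s)$ because two majorities intersect. Since $M\eta\le1$, the number of calls is at most $CM^{n-2}E\log(2M/\delta)/\eta^2\le C\Lambda(M)/(\delta\eta^2)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:geom}}
\begin{proof}
(a) The first two claims follow from the definition and $\dist(s,K)\le\|x-s\|+\dist(x,K)$. Let $p=\pi(x)$. Then $\|p-s\|\le\dist(s,K)+\eta$, and all points of $K$ are within $3\sqrt d$ of $s$. The projection inequality gives
\[
\|p-\pi(s)\|^2\le\|p-s\|^2-\dist(s,K)^2\le6\sqrt d\,\eta .
\]
Also $\|x-p\|\le\min\{\eta,2\}\le\sqrt{2\eta}$. Adding the two distances gives the third claim.

(b) Let $\widehat K=\conv\{x_s\}$. By (a) and convexity, every point of $\widehat K$ is within $M^{-2}$ of $K$. Conversely, let $p\in K\setminus\widehat K$, let $\hat p$ be its projection onto $\widehat K$, and write $p-\hat p=\Delta v$ with $\Delta>0$ and $\|v\|=1$. The ray from $p$ in the direction $v$ meets $S$ at a point $s'$. Choose $s\in S_M$ with $\|s-s'\|\le2\sqrt d/M$. Since $v^\top(x_s-\hat p)\le0$,
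\[
\Delta+v^\top(s-p)=v^\top(s-\hat p)\le\|s-x_s\|\le\|s-p\|+M^{-2}.
\]
The unit vector $v'=(s-p)/\|s-p\|$ satisfies $\|v'-v\|\le2\|s-s'\|/\|s-p\|$, and $\|s-p\|\ge1$. Therefore
\[
\|s-p\|-v^\top(s-p)=\tfrac12\|s-p\|\,\|v'-v\|^2\le2\|s-s'\|^2\le8d/M^2 .
\]
It follows that $\Delta\le9d/M^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:poly}}
\begin{proof}
We show by induction that, unless an estimate fails, every $x_s^i$ is an $M_i^{-2}$-projection of $s$. For $i=0$ this follows from Chebyshev's inequality and Lemma~\ref{lem:local}. Suppose that it holds for $i-1$. Lemma~\ref{lem:geom}(a) gives $\|x_s^{i-1}-\pi(s)\|\le4\sqrt d/M_{i-1}$. Since $\pi$ is $1$-Lipschitz, neighboring anchors are within $(8\sqrt d+4)/M_{i-1}\le12\sqrt d/M_{i-1}$ of each other, so Lemma~\ref{lem:grid} applies. Likewise, the anchor chosen for $s\in S_{M_i}$ is within $6\sqrt d/M_{i-1}$ of $\pi(s)$, so Lemma~\ref{lem:local} applies. This completes the induction. The total failure probability is at most $(2d+1)\sum_i\delta_i\le0.01$.

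We have $|S_{M_i}|\le CM_i^n$, and $M^{n-2}\log(2M)\le C\Lambda(M)$ for all $n\ge1$. The number of calls at scale $i$ is therefore at most
\[
CM_i^4\Lambda(M_i)/\delta_i+CM_i^{n+2}\log(2M_i/\delta_i)\le CM_i^4\Lambda(M)/\delta_i\le C8^i2^I\Lambda(M).
\]
Summing over $i\le I$ gives $CM^4\Lambda(M)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dist}}
\begin{proof}
Run Algorithm~\ref{alg:1}. Then estimate $H$ at its output points to within $\bar\eta/C_1$, using Lemma~\ref{lem:grid} on each facet with failure probability $1/(200d)$. Since $M^4\le\bar\eta^{-2}$, this has the stated cost and success probability. Assume that it succeeds, and put $\Delta=9d/M^2$. If $\eta\ge\Delta$, return $\dist(z,\widehat K)$, which needs no call.

Otherwise, let $\hat z$ be the projection of $z$ onto $\widehat K$. By Lemma~\ref{lem:geom}(b), it is a $3\Delta$-projection of $z$. So $\|\hat z-\pi(z)\|\le21d/M$ by part (a). If $z\notin K$, then the ray from $\pi(z)$ through $z$ meets $S$ at a point whose projection is $\pi(z)$. In that case some $x_s$ is within $6\sqrt d/M$ of $\pi(z)$, and hence within $27d/M$ of $\hat z$.

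Thus, if no $x_s$ is within $27d/M$ of $\hat z$, we know that $z\in K$ and return $0$. If some $x_s$ is, then $\|x_s-\pi(z)\|\le48d/M$. Lemma~\ref{lem:local}, with this anchor and accuracy $\eta/C_1$, gives an $\eta$-projection $x$ of $z$. We return $\|x-z\|$, which is within $\eta$ of $\dist(z,K)$ by Lemma~\ref{lem:geom}(a). Since $M\eta\le9d$, the number of calls is at most $C(M\eta)^{-2}\log(2/\delta)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:levels}}
\begin{proof}
We work in the affine hull of $W$; the case of a single point is trivial. Let $f^*=\min f$ and $L(t)=\{x\in W\mid f(x)\le f^*+t\}$. By convexity, $L(\lambda t)$ contains a translate of $\lambda L(t)$ for $0<\lambda\le1$. We maintain a known compact convex set $P_j\subset L(\omega_j)$ that contains a translate of $L(\omega_j)/8$, starting from $P_0=W$.

By John's theorem, we can choose affine coordinates in which $P_j$ contains the unit ball $B(0,1)$ and is contained in $B(0,d)$. In these coordinates $L(\omega_j)\subset B(0,16d)$, and $L'=L(\omega_j/8)$ contains a ball $B(z_0,1/8)$. Choose a $(1/32)$-net $Z$ of $W\cap B(0,16d)$, contained in that set, with $|Z|\le C$. Evaluate $f$ on $Z$ with error at most $\omega_j/16$, and let $\hat f$ be the smallest estimate. Since $Z$ meets $L'$,
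\begin{equation}\label{eq:minest}
f^*-\omega_j/16\le\hat f\le f^*+3\omega_j/16 .
\end{equation}
Let $P_{j+1}$ be the convex hull of the points of $Z$ whose estimates are at most $\hat f+\omega_j/4$. By \eqref{eq:minest}, we have $Z\cap L'\subset P_{j+1}\subset L(\omega_{j+1})$.

If $x\in(z_0+L')/2$, then $B(x,1/16)\subset L'$. For any unit vector $v$, a net point $z$ within $1/32$ of $x+v/32$ thus lies in $L'$ and satisfies $v^\top z\ge v^\top x$. Hence $x\in\conv(Z\cap L')\subset P_{j+1}$. So $P_{j+1}$ contains a translate of $L'/2$, and therefore a translate of $L(\omega_{j+1})/8$. After $I$ stages, we return any point of $P_I$ and the last value of $\hat f$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
For an objective $F$, define on $\cX\times\cY$
\[
\mathcal L(x,y)=F(x,y)+2\dist(x,\tX)-2\dist(y,\tY),\qquad p(x)=\max_y\mathcal L(x,y),\qquad q(y)=\min_x\mathcal L(x,y).
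\]
The function $\mathcal L$ is convex-concave and $3$-Lipschitz in each argument, so $\min p=\max q$. Let $\hat x$ and $\hat y$ be $\eps/2$-optimal for $p$ and $q$. Write $\mathcal G$ for their duality gap and $\rho=\dist(\hat x,\tX)+\dist(\hat y,\tY)$. Then $\mathcal G+2\rho\le p(\hat x)-q(\hat y)\le\eps$. Comparing with the projections of $\hat x$ and $\hat y$ onto the feasible sets gives $\mathcal G\ge-\rho$. Hence $\mathcal G\le\eps$ and $\rho\le\eps$. Since $H$ and $G$ are $1$-Lipschitz, $(\hat x,\hat y)$ is an $\eps$-solution.

Choose $I$ with $\eps/4<\omega_I\le\eps/2$, and minimize $p$ by Lemma~\ref{lem:levels}. This requires at most $C$ evaluations of $p$ with error $\omega_i$ for each $i\le I+3$. To make one of them, we evaluate $\dist(x,\tX)$ to within $\omega_{i+2}$, and we compute $\max_y\{F(x,y)-2\dist(y,\tY)\}$ to within $\omega_{i+1}$ by Lemma~\ref{lem:levels} again. The latter requires at most $C$ distances with error $\omega_{j+5}$ for each $j\le i$. We maximize $q$ in the same way. With $I'=I+8$, one objective thus requires at most $C(I'-l+1)$ distances with error $\omega_l$ for each $l\le I'$.

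Let $M$ be the power of two with $k^{1/n}\le M<2k^{1/n}$. Then $\omega_{I'}\le\eps/512\le M^{-2}$. Apply the preprocessing of Lemma~\ref{lem:dist} once to each of $\tX$ and $\tY$, with $\bar\eta=\omega_{I'}$. This takes at most $C\Lambda(M)/\eps^2$ calls.

Answer each request of accuracy $\omega_l$ with fresh calls and failure probability $c2^{l-I'}/k$. For small $c$, a union bound shows that the preprocessing and all requests, for all $k$ objectives, succeed with probability at least $0.95$. The number of calls made for the requests is at most
\[
Ck\sum_{l\le I'}(I'-l+1)\,\frac{4^{l-I'}}{M^2\eps^2}\,\big(\log(2k)+I'-l\big)\le\frac{CM^{n-2}\log(2M)}{\eps^2}\le\frac{C\Lambda(M)}{\eps^2}.
\]
Since $\Lambda(M)\le C\Phi_d(k)$, the theorem follows.
\end{proof}

\end{document}
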